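\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Coded Cooperative Data Exchange on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the coded cooperative data exchange problem, each of $n$ clients in a network holds some of $k$ indivisible packets. The clients broadcast possibly encoded packets to their neighbors, one per round, until everyone knows everything. Gonen and Langberg showed that minimizing the number of rounds is hard because it contains the Dominating Set problem. We ask whether domination is the only obstacle, and study the problem on trees, where domination is easy.

The answer is negative. With $k$ part of the input, and over every finite field, the problem is NP-hard on trees of maximum degree three and on trees of radius at most three. It is NP-hard even to decide whether the augmented domination lower bound of Gonen and Langberg is attained. On the other hand, over fields of size at least $n$, every tree has an efficiently computable scheme within a factor of $2$ of that bound, and no smaller constant is possible. Finally, for paths on which the clients hold disjoint sets of packets, we give an exact formula and a polynomial-time algorithm over every field.
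\end{abstract}

\section{Introduction}

An instance of coded cooperative data exchange consists of a connected graph $G=(V,E)$ on $n$ clients, a set $X$ of $k$ packets, and a set $X_v\subseteq X$ held by each client $v$. In each round, one client sends one packet, possibly encoded, to all of its neighbors. We write $NC$ for the least number of rounds after which every client can recover $X$.

El Rouayheb, Sprintson and Sadeghi \cite{RSS} introduced the problem for complete graphs. Over large fields that case is solvable in polynomial time \cite{SSBR,CW,MPRGR}. For general graphs, Courtade and Wesel \cite{CW} characterized the feasible schedules. They showed that if packets may be split arbitrarily finely, the optimum is given by the cut-set linear program. They also observed that the cut-set conditions are insufficient for indivisible packets, already on a path with four clients.

Gonen and Langberg \cite{GL} related the indivisible problem to domination. They bounded $NC$ from below by an \emph{augmented self domination} program, whose value we denote by $A$, and from above by connected dominating sets. They proved logarithmic hardness of approximation, and gave an $O(k\log n)$-approximation that improves to $O(\log n)$ when the sets $X_v$ are disjoint.

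The hardness proofs in \cite{GL,CW} encode a covering problem in the topology, and need only one packet. They leave open whether data exchange is easy on networks where domination is easy. Trees are the natural test. A minimum dominating set of a tree can be found in linear time \cite{CGH}, and for $n\ge3$ its non-leaves form a minimum connected dominating set. To our knowledge, the complexity of data exchange on trees has not been determined before.

\subsection{Our contribution}

Section~\ref{sec:model} defines the model. In Section~\ref{sec:hard} we prove that deciding whether $NC=A$ is NP-hard on trees of maximum degree three, and on trees of radius at most three. The instances have overlapping packet sets and $k=O(n^2)$. The proof holds over every finite field and allows nonlinear codes. In these instances an explicit integral vector of broadcast counts has sum $A$ and satisfies every cut-set condition. The difficulty lies in \emph{ordering} the broadcasts.

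In Section~\ref{sec:alg} we show that domination still determines the optimum approximately. On every tree, with any packet distribution and any field of size at least $n$,
\[
A\le NC\le 2A .
\]
The upper bound is achieved in polynomial time, and its constant is best possible. Coding is essential here, since uncoded schemes can lose a factor of $k$ even on a star.

In Section~\ref{sec:path} we solve the disjoint case of \cite{GL} exactly on paths. The number of rounds saved by coding equals the width of an explicit partial order. Section~\ref{sec:end} lists the cases that remain open.

Several earlier results and ideas are related to ours. Minimizing transmissions from a single sender over $F_2$ is NP-complete when receivers have individual demands \cite{RCS}. In our setting everyone wants every packet, and a large field does not remove the hardness. The factor $2$ is a many-packet analogue, for trees, of the fact that the connected domination number is at most twice the total domination number \cite{FK}. Letting a client of larger rank broadcast a vector that is new to its listeners is an idea from \cite{RSS}, and we choose that vector as in \cite{JSC}. Adding packets that travel in opposite directions on a path is due to Wu, Chou and Kung \cite{WCK}.

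\section{Model Definition and Preliminaries}
\label{sec:model}

\subsection{Coded Cooperative Data Exchange}

Packets are elements of a finite field $F_q$, and every packet is held by some client. A \emph{scheme} fixes a sequence of speakers, independently of the packet values. Each speaker broadcasts one element of $F_q$, which may be any function of its initial packets and of what it has heard. At the end every client must be able to recover $X$, for all packet values. The minimum length of a scheme is $NC$.

Let $N(v)$ be the set of neighbors of $v$, so $v\notin N(v)$. Let $d_v=|X_v|$, and let $r_v=k-d_v$ be the number of packets that $v$ misses. The words \emph{holds} and \emph{misses} always refer to the initial distribution.

\subsection{Augmented Self Domination}

Let $A$ be the value of the linear program
\[
\begin{array}{ll}
\text{minimize} & \sum_{v\in V}c_v\\[2pt]
\text{subject to} & \sum_{u\in N(v)}c_u\ge r_v,\quad c_v\ge0\qquad(v\in V).
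\end{array}
\]
This is the program $A\text{-}(k\text{-}DS^+)_f$ of \cite{GL}, without the constraints $c_v\le1$ printed there. These must be dropped because a client may speak several times. The same program appears in \cite{CW}, and the inequality $A\le NC$ below is in both papers.

\begin{lemma}\label{lem:pack}
It holds that $A\le NC$. If every client has at most $\lambda$ neighbors in a set $Q\subseteq V$, then $\sum_{v\in Q}r_v\le\lambda A$.

If $\lambda=1$ and a scheme has exactly $\sum_{v\in Q}r_v$ rounds, then for each $v\in Q$ the clients of $N(v)$ make exactly $r_v$ broadcasts in total, and all remaining clients are silent.
\end{lemma}
\begin{proof}
Client $v$ must distinguish $q^{r_v}$ possibilities, so it hears at least $r_v$ broadcasts. The broadcast counts of any scheme are therefore feasible for the program. Every feasible $c$ satisfies
\[
\sum_{v\in Q}r_v\le\sum_{v\in Q}\sum_{u\in N(v)}c_u\le\lambda\sum_{u\in V}c_u .
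\]
The last assertion is the case in which both inequalities are tight.
\end{proof}

\section{Intractability Results}
\label{sec:hard}

We reduce from Set Cover \cite{Karp}. Given $S_1,\dots,S_t\subseteq\{1,\dots,m\}$ and $1\le s\le t$, it is NP-complete to decide whether at most $s$ of the sets cover $\{1,\dots,m\}$.

Each set will be represented by a client that can afford two broadcasts. It may spend one early, to help cover the elements. Alternatively, it may wait until they are covered and spend both on fetching a packet from behind it. The network will need $t-s$ such fetches.

\subsection{The Construction}

Put $k_0=2m+t-s$ and $K=2m+2t$. There are $k_0$ \emph{main} packets,
\[
p_1,\dots,p_m,\qquad g_1,\dots,g_m,\qquad z_1,\dots,z_{t-s},
\]
one further packet $h$, and padding packets introduced below. Each client holds every packet that it is not said to miss. The tree consists of a backbone and $2m+t$ legs. Each leg is a gate or a set leg, and has a distinguished client called its \emph{head}.

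\emph{Backbone.} This is a path $b_1,\dots,b_{4L}$ whose clients miss all main packets. We call $b_i$ a \emph{port} if $i\equiv1\pmod4$, and a \emph{monitor} if $i\equiv2,3\pmod4$. Every backbone client is adjacent to exactly one monitor. For each monitor there are $2K-k_0$ padding packets that it alone misses. A monitor thus misses $2K$ packets in all.

\emph{Gates.} A gate has one or two input packets and one output packet. Its head misses all main packets except the output. For each input, the head has a pendant leaf that misses only that input. For $1\le j\le m$ we use two gates:
\begin{itemize}
\item a gate with head $e_j$, inputs $p_j$ and $g_{j-1}$, and output $g_j$ (for $j=1$ the only input is $p_1$);
\item a gate with head $f_j$, input $g_m$, and output $p_j$.
\end{itemize}

\emph{Set legs.} For $1\le i\le t$ we use a path $u_i,a_i,\ell_i$ with head $u_i$. Client $u_i$ misses all main packets except the $p_j$ with $j\in S_i$. Client $a_i$ misses $g_m$ and $h$. Client $\ell_i$ misses $g_m$.

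Each head is joined by an edge to one port. If $L=1$, every client is within distance three of $b_1$. If $L=2m+t$ and each leg has its own port, the maximum degree is three. The analysis is the same in both cases. The construction takes polynomial time, and $k=O(n^2)$.

Let $c^*$ equal $K$ on the backbone, $2$ on each $u_i$, $1$ on each $e_j$, $f_j$ and $a_i$, and $0$ elsewhere. Its sum is
\[
B=4LK+2m+3t .
\]

\begin{lemma}\label{lem:rigid}
For this instance $A=B$. In any scheme with $B$ rounds, the leaves of the gates are silent, each $e_j$, $f_j$ and $a_i$ speaks exactly once, and each $u_i$ speaks at most twice.
\end{lemma}
\begin{proof}
The vector $c^*$ meets the demands of the monitors, gate leaves, $a_i$ and $\ell_i$ exactly. Every other client misses at most $k_0\le K$ packets and has a backbone neighbor. Hence $A\le B$.

Let $Q$ consist of the $2L$ monitors, one leaf of each gate, and all $a_i$ and $\ell_i$. The neighborhoods of the monitors partition the backbone. The other neighborhoods are $\{e_j\}$, $\{f_j\}$, $\{u_i,\ell_i\}$ and $\{a_i\}$. These sets are pairwise disjoint, and $\sum_{v\in Q}r_v=B$. Now apply Lemma~\ref{lem:pack}.
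\end{proof}

\subsection{Analysis}

\begin{lemma}\label{lem:yes}
If there is a cover by at most $s$ sets, then $NC=B$ over every field.
\end{lemma}
\begin{proof}
Take a cover $\{S_i\}_{i\in I}$ with $|I|=s$, adding sets if necessary. For each $j$ choose $i(j)\in I$ with $j\in S_{i(j)}$. Write $P_i=\sum_{j\in S_i}p_j$ and $g_0=0$.

Whenever a head broadcasts a symbol, every backbone client repeats it once, in order of distance from that head's port. All heads and backbone clients thus learn the symbol. The legs act as follows.
\begin{enumerate}
\item For $i\in I$, client $u_i$ broadcasts $h+P_i$. Then $a_i$ learns $h$, and all heads and backbone clients learn $P_i$.
\item For $j=1,\dots,m$ in turn, $e_j$ broadcasts $g_j+g_{j-1}+P_{i(j)}$. Each of its leaves recovers the one packet it misses. All heads and backbone clients learn $g_j$.
\item Each $f_j$ broadcasts $g_m+p_j$. Its leaf learns $g_m$, and all heads and backbone clients learn $p_j$.
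\item For $i\in I$, first $u_i$ and then $a_i$ broadcasts $g_m$.
\item Match the $t-s$ indices outside $I$ with $z_1,\dots,z_{t-s}$. If $i$ is matched with $z$, then $u_i$ broadcasts $g_m$, next $a_i$ broadcasts $g_m+z$, and finally $u_i$ broadcasts $h+z$.
\end{enumerate}
Every client now knows $h$ and all main packets. The heads have sent $K$ symbols, so the broadcast counts are exactly $c^*$.

It remains to deliver the padding packets without adding rounds. Each monitor hears $2K$ broadcasts, all linear combinations of $h$ and the main packets. Exactly $k_0$ of them increase the dimension of what it knows. It can predict each of the other $2K-k_0$ from what it already knows. To each predictable broadcast, let the sender add a different one of that monitor's padding packets.

The monitor recovers these packets by subtraction. The sender and all its other neighbors hold them, so those neighbors still obtain the original symbol. Each backbone client is adjacent to only one monitor, so the changes for different monitors do not interact. This gives a scheme with $B=A$ rounds.
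\end{proof}

\begin{lemma}\label{lem:no}
If there is a scheme with $B$ rounds over some field, then there is a cover by at most $s$ sets.
\end{lemma}
\begin{proof}
The scheme has the counts described in Lemma~\ref{lem:rigid}. For a packet $x$, call a broadcast \emph{$x$-linked} if its sender holds $x$ or has previously heard an $x$-linked broadcast. By induction on time, a broadcast that is not $x$-linked does not depend on the value of $x$. A client that misses $x$ must therefore hear an $x$-linked broadcast. Applying this to the leaves gives two facts:
\begin{itemize}
\item the single broadcast of a gate's head is linked to each input of the gate;
\item the single broadcast of $a_i$ is $g_m$-linked.
\end{itemize}
Let $\tau$ be the round in which $e_m$ speaks, and put
\[
I=\{i: u_i\text{ speaks before round }\tau\}.
\]

We first show that $\{S_i\}_{i\in I}$ is a cover. Apart from silent gate leaves, the only holder of $g_m$ is $e_m$. Hence no broadcast before $\tau$ is $g_m$-linked, and every $f_j$ and every $a_i$ speaks after $\tau$.

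Call the backbone together with the heads the \emph{core}. Its only outside neighbors are the gate leaves and the clients $a_i$, so it hears nothing from outside up to round $\tau$. During that period, an $x$-linked broadcast in the core must trace back to a holder of $x$ in the core.

The only core holder of $g_{j-1}$ is $e_{j-1}$. By downward induction on $j$, every $e_j$ therefore speaks no later than $\tau$. Its broadcast is $p_j$-linked, so some core holder of $p_j$ speaks before $\tau$. That holder cannot be $f_j$, so it is a client $u_i$ with $j\in S_i$. Thus $\{S_i\}_{i\in I}$ is a cover.

We now bound $|I|$. Let $i\in I$. Neither $a_i$ nor $\ell_i$ holds $g_m$, and $u_i$ separates them from the rest of the tree. So $u_i$ makes a $g_m$-linked broadcast before $a_i$ speaks. This broadcast comes after $\tau$, so it is the second and last broadcast of $u_i$. Consequently, $u_i$ never speaks after hearing $a_i$.

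Fix the values of all packets other than $z_1,\dots,z_{t-s}$. No core client holds any of these $t-s$ packets. By the previous paragraph and induction on time, every broadcast made in the core is a function of the $t-|I|$ symbols sent by the clients $a_i$ with $i\notin I$. Client $b_1$ hears only the core and must recover $z_1,\dots,z_{t-s}$. Hence $q^{t-|I|}\ge q^{t-s}$, that is, $|I|\le s$.
\end{proof}

\begin{theorem}\label{thm:hard}
For every choice of field, with $k$ part of the input, deciding whether $NC=A$ is NP-hard on trees of radius at most three, and on trees of maximum degree three. On the latter class, for each fixed $\varepsilon>0$, it is NP-hard to estimate $NC$ within an additive error of $n^{1-\varepsilon}$.
\end{theorem}
\begin{proof}
The first statement follows from Lemmas~\ref{lem:rigid}--\ref{lem:no}.

For the second, take $R$ copies of the degree-three instance on the same packet set. Join $b_{4L}$ in each copy to $b_1$ in the next through a new client that holds everything. The result is a tree of maximum degree three. If there is a cover by at most $s$ sets, then $NC\le RB$.

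Suppose there is no such cover. The neighborhoods used in Lemma~\ref{lem:rigid} are unchanged, so each copy makes at least $B$ broadcasts. By Lemma~\ref{lem:no}, each copy either makes more than $B$ broadcasts or is adjacent to a new client that speaks. Each new client is adjacent to two copies, so $NC\ge RB+R/2$. For $R$ a sufficiently large polynomial in the size of one copy, $R/2>2n^{1-\varepsilon}$.
\end{proof}

\emph{Remark.} Whatever the answer to the Set Cover instance, any one client can be served by uncoded forwarding within the counts $c^*$. Fetch $g_j$ from $e_j$, $p_j$ from $f_j$, and $z_i$ from $a_i$. Client $a_i$ gets $h$ from $u_i$, and a monitor gets its padding from the unused broadcasts of its two neighbors. Hence $c^*$ satisfies every cut-set condition: the outside neighbors of any nonempty $S\subsetneq V$ are allotted at least as many broadcasts as there are packets missed by all of $S$. The cut-set program of \cite{CW} therefore has the integral optimum $c^*$ on all instances of the construction.

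\section{Approximation Algorithm}
\label{sec:alg}

In this section $G$ is a tree and $q\ge n$. For $n\le2$ we have $NC=A$, so assume $n\ge3$. Our scheme is linear. Let $W_v\subseteq F_q^k$ be the space of linear combinations that $v$ currently knows, and let $\delta_v=k-\dim W_v$. Initially $\delta_v=r_v$.

\subsection{The Algorithm}

We use the following standard fact \cite{JSC,RSS}.

\begin{lemma}\label{lem:vector}
For any client $u$, one can efficiently find $w\in W_u$ that lies outside $W_v$ for every neighbor $v$ with $W_u\not\subseteq W_v$.
\end{lemma}
\begin{proof}
Start with $w=0$ and treat these neighbors one at a time. If the current $w$ lies in the next space $W_v$, choose $w'\in W_u\setminus W_v$. Then $w+\mu w'\notin W_v$ for all $\mu\ne0$. Each earlier space excludes at most one value of $\mu$, because it does not contain $w$. There are at most $n-2<q-1$ earlier spaces, so some nonzero $\mu$ works.
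\end{proof}

Suppose that $\delta_v\le j$ for all $v$, and that $\delta_b\le j-1$ for some client $b$. A \emph{$j$-sweep from $b$} roots the tree at $b$ and visits the clients in breadth-first order. A visited client makes one broadcast, chosen by Lemma~\ref{lem:vector}, if it has a child $v$ with $\delta_v=j$.

\begin{lemma}\label{lem:sweep}
After a $j$-sweep, $\delta_v\le j-1$ for every $v$.
\end{lemma}
\begin{proof}
We show inductively that $\delta_u\le j-1$ when $u$ is visited. This holds at the root. If it holds at $u$, and a child $v$ has $\delta_v=j$, then $\dim W_u>\dim W_v$. So $W_u\not\subseteq W_v$, and the broadcast of $u$ lowers $\delta_v$.
\end{proof}

Let $v_0$ be a client that minimizes $r_v$. The algorithm runs phases $j=\max_v r_v,\dots,1$. Phase $j$ uses the first of the following rules that applies.
\begin{enumerate}
\item If $j>r_{v_0}$, perform a $j$-sweep from $v_0$.
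\item If some client $b$ has $\delta_b\le j-1$, perform a $j$-sweep from $b$.
\item Choose an edge $ab$ with $W_a\ne W_b$, where $b$ is not a leaf. Let $a$ broadcast a vector of $W_a\setminus W_b$, and perform a $j$-sweep from $b$.
\end{enumerate}

By Lemma~\ref{lem:sweep}, phase $j$ starts with all $\delta_v\le j$. If rule 3 is reached, all spaces have dimension $k-j<k$. Together they span $F_q^k$, so two adjacent spaces differ, and neither contains the other. Since $n\ge3$, one end of that edge is not a leaf. Rule 3 can therefore be carried out. After phase $1$ every client knows every packet.

\subsection{The Number of Rounds}

Root the tree at $v_0$. Let $M_u$ be the maximum of $r_v$ over the children $v$ of $u$, with $M_u=0$ if $u$ has no children.

\begin{lemma}\label{lem:count}
The algorithm uses at most $r_{v_0}+\sum_u M_u$ rounds, and this number is at most $2A$.
\end{lemma}
\begin{proof}
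In a phase $j>r_{v_0}$, client $u$ speaks at most once, and only if $M_u\ge j$. In a phase $j\le r_{v_0}$, there is at most one broadcast per non-leaf and at most one further broadcast. The further broadcast is made by a leaf root in rule 2, or by $a$ in rule 3. In such a phase every non-leaf has $M_u\ge r_{v_0}\ge j$. Summing over the phases gives the first bound.

For each $u$ with children, select one child attaining $M_u$. Let $Q$ consist of $v_0$ and the selected children. Then $\sum_{v\in Q}r_v=r_{v_0}+\sum_uM_u$. The only possible neighbors of a client in $Q$ are its parent and its selected child. Lemma~\ref{lem:pack} with $\lambda=2$ gives the second bound.
\end{proof}

\begin{theorem}\label{thm:two}
On every tree, for every packet distribution and every $q\ge n$, a linear scheme with at most $2A$ rounds can be found in deterministic polynomial time. In particular $A\le NC\le2A$. The constant $2$ in this inequality is best possible for every $k$.
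\end{theorem}
\begin{proof}
Only the last sentence remains to be shown. Take a path in which the first client holds all packets and the others hold none. Every client except the last must speak at least $k$ times, so $NC\ge k(n-1)$. Assigning $k$ to the second-to-last client and $k/2$ to all others is feasible for the program. Hence $A\le k(n+1)/2$, and $NC/A$ tends to $2$.
\end{proof}

\section{Disjoint Sets of Messages on a Path}
\label{sec:path}

Let $G$ be the path $1,\dots,n$ with $n\ge2$, and let the sets $X_v$ be pairwise disjoint. The field is arbitrary. Number the packets $x_1,\dots,x_k$ so that their owners satisfy $o(1)\le\dots\le o(k)$. Without coding, each packet must be broadcast by its owner and by every interior client. The uncoded optimum is therefore
\[
U=k(n-2)+d_1+d_n .
\]

A client $u$ can save a round by adding a packet moving right to a packet moving left. The opportunities to do so form the set
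\[
\mathcal P=\{(i,j,u): o(i)<u<o(j)\},
\]
which we order by
\[
(i,j,u)\preceq(i',j',u')\iff i'\le i,\ \ j'\le j,\ \ u\le u'.
\]
Let $\alpha$ be the largest size of an antichain in $\mathcal P$.

\begin{lemma}\label{lem:pathupper}
Given an antichain $F\subseteq\mathcal P$, one can efficiently construct a scheme with $U-|F|$ rounds.
\end{lemma}
\begin{proof}
First every owner broadcasts its own packets. The remaining tasks of the uncoded scheme are $R(i,u)$ for $o(i)<u<n$, in which $u$ passes $x_i$ to the right, and $L(j,u)$ for $1<u<o(j)$, in which $u$ passes $x_j$ to the left. The precedence arcs are $R(i,u)\to R(i,u+1)$ and $L(j,u)\to L(j,u-1)$.

For each $(i,j,u)\in F$, merge $R(i,u)$ with $L(j,u)$. Two triples that share a task are comparable, so no task is merged twice.

We claim that the resulting digraph is acyclic. A cycle would split into segments between merged tasks, each following one packet in one direction. A rightward segment leads from $(i,j,u)$ to $(i,j',u')$ with $u'>u$, and incomparability forces $j'>j$. A leftward segment leads from $(i,j,u)$ to $(i',j,u')$ with $u'<u$, and incomparability forces $i'<i$. So $j-i$ strictly increases along every segment, which is impossible on a cycle.

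Perform the tasks in topological order, broadcasting $x_i+x_j$ for a merged task $(i,j,u)$. At that time client $u-1$ knows $x_i$ and client $u+1$ knows $x_j$, so both decode at once.
\end{proof}

\begin{lemma}\label{lem:pathlower}
Every scheme, linear or not, has at least $U-\alpha$ rounds.
\end{lemma}
\begin{proof}
Keep counters $\rho_1,\dots,\rho_{n-1}$, initially zero, and put $\rho_0=0$. Whenever a client $u<n$ speaks, replace $\rho_u$ by
\[
\min\{\rho_u+1,\ d_u+\rho_{u-1}\}.
\]
The counters never decrease, and $\rho_u\le D_u$, where $D_u=d_1+\dots+d_u$.

We first show that $\rho_u$ ends at $D_u$. Let the packets be independent and uniform, and measure entropy in base $q$. Let $Y_u$ be the packets of clients $u+1,\dots,n$, and let $Z_u$ be the broadcasts made so far by $u$, with $Z_0$ empty. Put $\eta_u=H(Z_u\mid Y_u)$.

A broadcast by $u$ raises $\eta_u$ by at most one. Everything known to clients $u,\dots,n$ is a function of $Y_{u-1}$ and $Z_{u-1}$, so also
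\[
\eta_u\le H(X_u,Z_{u-1}\mid Y_u)\le d_u+\eta_{u-1}.
\]
By induction on time, $\eta_u\le\rho_u$. At the end client $u+1$ knows every packet, so $\eta_u\ge D_u$. Hence $\rho_u=D_u$.

Give the broadcast that raises $\rho_u$ to $D_u+1-i$ the \emph{right label} $i$, and let $T_R(i,u)$ be its round. This is defined for $o(i)\le u<n$. Clearly $T_R$ decreases with $i$. It increases with $u$, because for $o(i)<u$ this increment requires $\rho_{u-1}\ge D_{u-1}+1-i$.

The mirror-image counters give \emph{left labels} $j$ and rounds $T_L(j,u)$, defined for $1<u\le o(j)$. The function $T_L$ increases with $j$ and decreases with $u$.

Consider an interior client $u$. Its first $d_u$ broadcasts raise both of its counters, and so take the labels of its own packets in both directions. The other $k-d_u$ labels fall on later broadcasts, with at most one right and one left label on each. Put
\[
F=\{(i,j,u)\in\mathcal P: T_R(i,u)=T_L(j,u)\}.
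\]
Then $u$ makes at least $k$ broadcasts, less the number of triples of $F$ with last coordinate $u$. The two end clients speak at least $d_1$ and $d_n$ times. So the scheme has at least $U-|F|$ rounds.

Finally, suppose that $(i,j,u)\preceq(i',j',u')$ with both triples in $F$. Then
\begin{align*}
T_R(i,u)&\le T_R(i,u')\le T_R(i',u')=T_L(j',u')\\
&\le T_L(j',u)\le T_L(j,u)=T_R(i,u).
\end{align*}
The two triples therefore describe the same broadcast, and are equal. Thus $F$ is an antichain and $|F|\le\alpha$.
\end{proof}

A maximum antichain in a finite partial order can be found in polynomial time by bipartite matching \cite{Ful}, and $|\mathcal P|\le nk^2$. Lemmas~\ref{lem:pathupper} and~\ref{lem:pathlower} now give the following.

\begin{theorem}\label{thm:path}
On a path with $n\ge2$ clients holding pairwise disjoint packet sets, over every finite field,
\[
NC=k(n-2)+d_1+d_n-\alpha .
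\]
An optimal scheme can be found in polynomial time, and each of its broadcasts is a packet or the sum of two packets.
\end{theorem}

For example, with $k=2$, one packet at each end and $n\ge3$, the order $\mathcal P$ is a chain and $NC=2n-3$. One broadcast per client satisfies all cut-set conditions here. So the constant in Theorem~\ref{thm:two} cannot be lowered by replacing $A$ with the cut-set bound.

\section{Concluding remarks}
\label{sec:end}

On trees, over fields of size at least $n$, augmented domination determines the cost of data exchange within a factor of two. Computing the exact cost is NP-hard over every field, because the order of the broadcasts is a second source of difficulty.

We have not determined the complexity on paths with overlapping packet sets, on general trees with disjoint packet sets, or on trees of radius two. Theorem~\ref{thm:hard} also does not exclude a polynomial-time approximation scheme for trees. The last example shows that proving any ratio below two requires a lower bound stronger than the cut-set program.

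\end{document}
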